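# The Basic LP Relaxation of a Conservative Valued CSP: Maximum Flow or General Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Tanigawa, and Yoshida characterized generalized skew bisubmodularity by the convexity of an extension over a rectangle. We ask how hard it is to minimize a sum of convex extensions taken from a fixed finite list, when arbitrary linear terms may be added. Our main theorem is a dichotomy for the basic LP relaxation of every finite valued constraint language on a finite domain, with arbitrary unary costs and with hard constraints permitted. Either the relaxation has bounded fractionality and is solved exactly by logarithmically many maximum flow computations, or general linear programming reduces to it in linear time. For finite-valued languages we describe the boundary explicitly and show that every relaxation of the first kind is half-integral. For finite lists of polyhedral functions of bounded scalar variables we prove a second dichotomy, between approximation by generalized flows and general linear programming.

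## 1 Introduction

For a finite set $D$ let $\Delta(D)$ be the set of probability distributions on $D$. A *valued constraint language* is a finite set $\Gamma$ of functions $f:D^r\to\mathbb Q\cup\{\infty\}$, none identically $\infty$. It is *finite-valued* if the value $\infty$ does not occur. The *convex closure* of $f$ is

$$\bar f(\mu_1,\dots,\mu_r)=\min\Big\{\sum_{z\in\operatorname{dom}f}p(z)f(z)\ \Big|\ p\in\Delta(\operatorname{dom}f)\text{ has marginals }\mu_1,\dots,\mu_r\Big\}.$$

The valued constraint satisfaction problem (VCSP) asks for the minimum of a weighted sum of functions from $\Gamma$. It is *conservative* if arbitrary unary costs may be added. Replacing each function by its convex closure gives the *basic LP relaxation*.

The complexity of the discrete problem is well understood. Kolmogorov and Živný [17] classified the conservative languages, and Thapper and Živný [24] the finite-valued ones. Kolmogorov, Thapper, and Živný [16] determined when the relaxation is exact. On three labels Huber, Krokhin, and Powell [12] discovered skew bisubmodularity. Its convex extension was studied by Huber and Krokhin [11] and, over general rectangles, by Fujishige, Tanigawa, and Yoshida [7]. The latter paper also observed that the dual polyhedra are *polybasic* [6], meaning that every edge vector has at most two nonzero entries.

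Less is known about the cost of solving the relaxation itself. For pairwise Boolean functions it is a maximum flow problem, by the roof duality of Hammer, Hansen, and Simeone [8]; see [15] for the connection with bisubmodularity. Axiotis et al. [1] reduced sums of submodular set functions of bounded arity to a few maximum flows. Such reductions now give almost-linear time [2, 3]. On the other hand, Průša and Werner showed that the relaxation is as hard as general linear programming for pairwise functions on three labels [20] and for the Potts model [21]. They later treated several other relaxations [22]. To our knowledge, no classification covering all languages has been given.

In this paper we give one for conservative problems. For every $\Gamma$, with arbitrary unary costs allowed, exactly one of the following holds (Theorem 12).

- The relaxation has optimal solutions with bounded denominators. An instance with $m$ terms and integer weights bounded by $W$ is solved exactly by $O(\log(mW))$ maximum flow computations on networks of size $O(m)$.
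- General linear programming reduces to the relaxation in linear time, with weights bounded by a constant.

For finite-valued $\Gamma$ the boundary can be read off from the hyperplanes along which the convex closures bend (Theorem 13). The relaxation is then either half-integral and, for weights written in unary, in randomized NC, or else P-complete.

The same tools apply to a fixed finite list of polyhedral functions of bounded scalar variables, again with arbitrary linear terms (Theorem 7). There the boundary is the two-variable property observed in [7]. If it fails, the problem is as hard as linear programming. If it holds, logarithmically many generalized flow computations give any desired accuracy. If moreover the denominators are bounded, as they are for skew bisubmodular extensions, ordinary maximum flows give the exact minimum.

Throughout the paper the language is fixed. Constants in $O(\cdot)$ and the letter $C$ depend only on the language and on other data declared fixed, and $C$ may change from line to line. We write $a_+=\max\{a,0\}$. We use Hoffman's bound [10]: if a fixed finite system of affine inequalities $g_j\le0$ has a nonempty solution set $T$, then $\operatorname{dist}(x,T)\le C\sum_j g_j(x)_+$ for all $x$.

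## 2 Sums of Polyhedral Functions

Section 2.1 sets up a framework containing both of our problems. Section 2.2 identifies a configuration that makes a problem as hard as linear programming.

### 2.1 Cells and definable polytopes

Fix $d\ge1$. A *polyhedral function* is a rational convex piecewise linear function $\varphi:(\mathbb R^d)^r\to\mathbb R\cup\{\infty\}$ whose domain is a nonempty polytope. Let $\Phi$ be a finite set of such functions. An *instance* is a function of variables $x_1,\dots,x_n\in\mathbb R^d$ of the form

$$F(x)=\sum_{t=1}^m w_t\,\varphi_t(x_{[t]})+\sum_{i=1}^n\langle c_i,x_i\rangle. \tag{1}$$

Here $\varphi_t\in\Phi$, and $x_{[t]}$ is a tuple of variables, possibly with repetitions. Every variable occurs in some tuple. The weights $w_t\ge0$ and the entries of the $c_i$ are integers of absolute value at most $W$, where $W\ge2$. A term of weight zero still imposes its domain.

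The basic LP relaxation of the conservative VCSP over $\Gamma$ is the case $d=|D|$ and $\Phi=\bar\Gamma$, where $\bar\Gamma$ consists of the convex closures of the members of $\Gamma$ and of the zero unary function.

We use three properties of $\Phi$.

- $\Phi$ has *bounded fractionality* if, for some integer $q$, every feasible instance has a minimizer with all coordinates in $\frac1q\mathbb Z$.
- $\Phi$ is *solvable by maximum flows* if one can find a minimizer, or detect infeasibility, by $O(\log(mW))$ maximum flow computations and $O(m\log(mW))$ further operations on numbers of $O(\log(mW))$ bits. The networks must have $O(m)$ arcs and integer capacities polynomial in $mW$.
- $\Phi$ is *LP-hard* if the following reduction exists. Take an integer system $Ax=b$, $x\ge0$ whose nonzero entries have total bit length $L$. In $O(L)$ word operations we construct an instance with $O(L)$ terms and $W=O(1)$, and a number $z$, such that the system is solvable if and only if $\min F\le z$. In that case a solution is obtained from any minimizer by affine maps.

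By duality, finding an optimum of a linear program amounts to solving such a system of linear size. By [2], solvability by maximum flows gives deterministic time $m^{1+o(1)}$ when $W$ is polynomial in $m$.

A *cell* of $\varphi$ is the projection of a nonempty face of its epigraph. Equivalently, it is the set of minimizers of $w\varphi-\langle y,\cdot\rangle$ for some $w\ge0$ and $y$, which can be taken integral. A *corner* is the projection of a vertex of the epigraph. Faces of cells are cells, and every cell is a face of a cell of the same dimension as $\operatorname{dom}\varphi$.

A polytope is *definable* if it is the projection, onto some distinct variables, of the set of minimizers of a feasible instance.

**Lemma 1.** *Cells are definable. Projections, nonempty faces, and nonempty conjunctions of definable polytopes are definable.*

*Proof.* The claims on cells and projections are immediate. For a conjunction, add the defining instances, using separate auxiliary variables. The summands can attain their minima simultaneously, so the minimizers of the sum are exactly the common minimizers.

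For a face, let $F$ be the defining instance and let $u$ be an integral linear form minimized exactly on that face. Comparing the finitely many corners of $F$ shows that, for large $N$, the minimizers of $NF+u$ are the minimizers of $u$ over $\operatorname{argmin}F$. □

### 2.2 Adders

Let $R(X,Y,Z)$ be a definable polytope whose variables are divided into three blocks. We call $R$ an *adder* if there are rational linear forms $u_1,u_2,u_3$, vectors $d_1,d_2,d_3$ with $u_k(d_k)=1$, and a point $p=(p_1,p_2,p_3)\in R$ such that

- $u_1(X)+u_2(Y)+u_3(Z)$ is constant on $R$, and
- $p+(s_1d_1,s_2d_2,s_3d_3)\in R$ for all sufficiently small $s_1,s_2,s_3$ with $s_1+s_2+s_3=0$.

An *averaging system* has variables $s_j\in[0,1]$ and constraints of the forms $s_j=0$, $s_j=1$, and $s_i+s_j=s_k+s_l$, with repeated indices allowed. The next lemma is a variant of the normal forms used in [5, 13, 20].

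**Lemma 2.** *An integer system $Ax=b$, $x\ge0$ of bit length $L$ reduces in linear time to an averaging system of size $O(L)$ in which every variable occurs $O(1)$ times.*

*Proof.* Every subdeterminant of $(A\ b)$ has absolute value at most $\prod(1+|a|)\le2^L$, the product being over the nonzero entries. Hence a solvable system has a solution in $[0,2^L]^n$. Produce $s_0=2^{-L}$ by $L$ halvings of $1$, and substitute $s=2^{-L}x$. The system becomes $As=bs_0$ with $s\in[0,1]^n$.

Consider a row of bit length $L'$. Move its negative terms to the opposite side and expand the coefficients in binary. Each side is now a sum of at most $L'$ terms $2^js_i$, of *level* $j<L'$. For $j=0,\dots,2L'-1$, pair the terms of level $j$ on each side, adding a zero term if necessary. Replace each pair by a new variable equal to the average of its two variables, at level $j+1$.

This uses $O(L')$ averages and leaves at most one term on each side. Equate these terms, reading an empty side as zero. Finally, replace each frequently occurring variable by a chain of equal copies. □

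**Theorem 3.** *If $\Phi$ has an adder, then $\Phi$ is LP-hard and does not have bounded fractionality. Moreover, deciding whether $\min F\le z$ is P-complete, even for $W=O(1)$.*

*Proof.* Put $u=u_1$, and let $M(X^1,X^2,X^3,X^4)$ be the definable polytope

$$\exists\,Y,Y',Z,Z':\ R(X^1,Y,Z)\wedge R(X^2,Y',Z')\wedge R(X^3,Y,Z')\wedge R(X^4,Y',Z).$$

On $M$ we have

$$u(X^1)+u(X^2)=u(X^3)+u(X^4). \tag{2}$$

Conversely, $M$ contains the points $X^k=p_1+s_kd_1$ whenever the $s_k$ are small and $s_1+s_2=s_3+s_4$. Indeed, take $Y=p_2$, $Y'=p_2+(s_1-s_4)d_2$, $Z=p_3-s_1d_3$, and $Z'=p_3-s_3d_3$.

So far we can add only near $p$, and we have neither constants nor inequalities. An extremal choice supplies both. Let $P(X_0,X_1)$ be the conjunction of $M(X_i,X_j,X_k,X_l)$ over all $i,j,k,l\in\{0,1\}$ with $i+j=k+l$. By the preceding paragraph, the maximum $\delta$ of $u(X_1)-u(X_0)$ over $P$ is positive. Let $(e_0,e_1)$ be a vertex attaining it. By Lemma 1, $\{e_0\}$ and $\{e_1\}$ are definable.

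Put $e(s)=(1-s)e_0+se_1$. The polytope $\{s\in[0,1]^4\mid s_1+s_2=s_3+s_4\}$ has integral vertices. Convexity therefore gives

$$M(e(s_1),e(s_2),e(s_3),e(s_4))\quad\text{for every }s\text{ in this polytope.} \tag{3}$$

In particular, $P(e(s),e(s'))$ holds for all $s,s'\in[0,1]$. Thus the definable polytope

$$J=\{X\mid P(e_0,X)\wedge P(X,e_1)\}$$

contains every $e(s)$ with $s\in[0,1]$. By the maximality of $\delta$, the function $v(X)=(u(X)-u(e_0))/\delta$ takes values in $[0,1]$ on $J$.

Given an averaging system, introduce a block $X_j\in J$ for each variable $s_j$, and express the constraints by $\{e_0\}$, $\{e_1\}$, and $M$. Let $F$ be the sum of the fixed instances defining these conditions, and let $z$ be the sum of their minima. Then $F(x)\le z$ exactly when every summand is minimized. By (3), a solution $s$ gives such a point with $X_j=e(s_j)$. By (2), such a point gives the solution $s_j=v(X_j)$. Together with Lemma 2, this proves LP-hardness.

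An averaging system can force $v(X_j)=2^{-k}$ for any $k$, so the fractionality is unbounded.

Finally, for Boolean $a,b$ and $c\in[0,1]$, the inequalities $a+c\ge1$, $b+c\ge1$, and $a+b+c\le2$ force $c=\mathrm{NAND}(a,b)$. With slack variables, the treatment of rows in Lemma 2 turns them into an averaging system of constant size. This gives a logspace reduction from the circuit value problem, which is P-complete [18]. Membership in P follows from linear programming. □

The absence of adders has the following consequence.

**Lemma 4.** *If $\Phi$ has no adder, then the affine hull of every definable polytope is described by equations involving at most two variables each.*

*Proof.* Suppose otherwise. Among the projections of a counterexample, choose a counterexample $R$ with the fewest variables. It has at least three variables. Let $U$ be the linear space parallel to $\operatorname{aff}R$.

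There is a rational vector $a\notin U$ satisfying all equations of $U$ that involve at most two variables. By minimality, $a$ agrees with a vector of $U$ after any one variable is deleted. Hence, for $k=1,2,3$, there is $d_k$ supported on the $k$th variable with $a-d_k\in U$.

Choose a rational linear form $u$ vanishing on $U$ with $u(a)=1$. Then $u(d_k)=1$ and $d_k-d_l\in U$. Take the first variable, the second variable, and all the remaining variables as the three blocks. The restrictions of $u$ to the blocks and a relative interior point of $R$ make $R$ an adder, a contradiction. □

## 3 Minimization by Maximum Flows

We maintain a lower bound on $\min F$, approximate what remains of each term by a small network, and raise the bound by a maximum flow. This scheme is due to Axiotis et al. [1] for submodular set functions. Here we give a condition under which it works for polyhedral functions.

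Fix for each $\varphi\in\Phi$ a nonempty finite set $\mathcal G$ of rational affine functions of its arguments, called *tests*. For $w\ge0$ and a vector $y$, define the *residual*

$$\psi=w\varphi-\langle y,\cdot\rangle-\min(w\varphi-\langle y,\cdot\rangle).$$

The *capacity* of $g\in\mathcal G$ is

$$\operatorname{cap}(g)=\frac1{|\mathcal G|}\min\Big\{\frac{\psi(p)}{g(p)}\ \Big|\ p\text{ is a corner of }\varphi,\ g(p)>0\Big\},$$

with $\min\emptyset=\infty$.

**Lemma 5.** *The following hold, with constants independent of $w$ and $y$.*

(a) *If real numbers $\xi_g$ satisfy $0\le\xi_g\le\operatorname{cap}(g)$, then $\sum_g\xi_gg\le\psi$.*

(b) *There are cells $T_0\subseteq\dots\subseteq T_h=\operatorname{dom}\varphi$, with $h=O(1)$, and numbers $0=\tau_0<\dots<\tau_h<\tau_{h+1}=\infty$ with the following properties. On $T_j$ the function $\psi$ is at most $C\tau_j$ and is $C\tau_j$-Lipschitz. Every test that is nonpositive on $T_j$ has capacity at least $\tau_{j+1}/C$.*

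*Proof.* Inequality (a) holds at the corners by definition. Every point of the graph of $\varphi$ is a convex combination of vertices of the epigraph, so (a) holds everywhere.

For (b), let $\tau_0,\dots,\tau_h$ be the distinct values of $\psi$ at the corners. The affine function

$$H(x,z)=wz-\langle y,x\rangle-\min(w\varphi-\langle y,\cdot\rangle)$$

is nonnegative on the epigraph. Let $E_j$ be the smallest face of the epigraph containing all vertices with $H\le\tau_j$, and let $T_j$ be its projection.

The barycenter $o$ of those vertices lies in the relative interior of $E_j$. Hence $o+\gamma(o-p)\in E_j$ for every vertex $p$ of $E_j$ and some $\gamma>0$. Only finitely many vertex sets are possible, so $\gamma$ can be chosen to depend on $\varphi$ alone. It follows that $H(p)\le(1+1/\gamma)\tau_j$.

Thus $0\le H\le C\tau_j$ on the convex hull of the vertices of $E_j$. This is one of finitely many fixed polytopes, so $H$ is $C\tau_j$-Lipschitz on it. It contains the graph of $\varphi$ over $T_j$, and $\varphi$ is Lipschitz on its domain. This proves both bounds on $\psi$.

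Finally, a test that is nonpositive on $T_j$ can be positive only at corners with $\psi\ge\tau_{j+1}$. □

Now consider an instance (1). Call a family $y=(y_t)$ *balanced* if $\sum_t\langle y_t,x_{[t]}\rangle=-\sum_i\langle c_i,x_i\rangle$ identically. With $\ell(y)=\sum_t\min(w_t\varphi_t-\langle y_t,\cdot\rangle)$, we then have

$$F(x)=\ell(y)+\sum_t\psi_t(x_{[t]})\ge\ell(y). \tag{4}$$

Suppose that numbers $0\le\xi_{t,g}\le\operatorname{cap}_t(g)$ satisfy

$$\sum_{t,g}\xi_{t,g}\,g(x_{[t]})=v\quad\text{identically in }x. \tag{5}$$

To *augment by* $\xi$ is to add the linear part of $\sum_g\xi_{t,g}g$ to each $y_t$. The linear parts cancel in (5), and the constant parts add up to $v$. Hence the new family is balanced, and by Lemma 5(a) the bound $\ell(y)$ increases by at least $v$.

To obtain (5) from a flow, fix a finite set $\mathcal L$ of rational affine functions on $\mathbb R^d$, called *literals*. As tests take all differences $\lambda(x_k)-\lambda'(x_l)$ with $\lambda,\lambda'\in\mathcal L\cup\{0,1\}$, where $k=l$ is allowed. The network has a node $(i,\lambda)$ for each variable and literal, a source representing the constant $1$, and a sink representing the constant $0$. Each test of each term gives an arc from its first member to its second. A flow of value $v$ then satisfies (5).

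A cut assigns a labelling $\sigma_i:\mathcal L\to\{0,1\}$ to each variable, with $1$ on the source side. Extend each labelling by $\sigma_i(0)=0$ and $\sigma_i(1)=1$. Labellings $\sigma_1,\dots,\sigma_r$ *respect* a cell $T$ if

$$\lambda(x_k)\le\lambda'(x_l)\text{ on }T\quad\Longrightarrow\quad\sigma_k(\lambda)\le\sigma_l(\lambda').$$

A *decoder* is a map $\rho:\{0,1\}^{\mathcal L}\to\mathbb Q^d$. A term whose variables have decoders $\rho_1,\dots,\rho_r$ is *decodable* if $(\rho_k(\sigma_k))_k\in T$ whenever the labellings respect one of its cells $T$.

**Flow_Algorithm**

**Input:** An instance whose terms are decodable, and $\varepsilon>0$ with $1/\varepsilon$ integral.

1. Choose a balanced $y$ by assigning $-c_i$ to one occurrence of each variable. Choose an integer $B=O(mW)$ at least the sum of the maxima of the residuals on their domains.
2. Round the capacities down to multiples of $\varepsilon$ and truncate them at $B+1$. Compute a maximum flow $\xi$, its value $v$, and a minimum cut $\sigma$.
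3. If $v>B$, report infeasibility and stop. Otherwise put $x_i=\rho_i(\sigma_i)$ for all $i$, and augment by $\xi$.
4. Repeat Steps 2 and 3 for $O(\log(mW/\varepsilon))$ rounds, and return the last $x$.

**Theorem 6.** *Fix $\Phi$, $\mathcal L$, and a finite set of decoders. The instances supplied with decoders from this set that make every term decodable are solvable by maximum flows. Each feasible one has a minimizer whose entries are values of the decoders.*

*Proof.* For a feasible instance the gap $\min F-\ell(y)$ is initially at most $B$, never increases, and is at least $v$. Thus a report of infeasibility is correct.

Suppose $v\le B$. Then no truncated arc is cut. Let $\kappa_t$ be the largest unrounded capacity of a cut arc of term $t$, or zero if there is none. We have $\sum_t\kappa_t\le v+m\varepsilon$.

Apply Lemma 5(b) to term $t$, and take the least $j$ with $\tau_{j+1}/C>\kappa_t$. No test that is nonpositive on $T_j$ is cut, so the labellings respect $T_j$. Hence $x_{[t]}\in T_j$ and $\psi_t(x_{[t]})\le C\tau_j\le C^2\kappa_t$. By (4), with a new constant,

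$$F(x)-\ell(y)\le C(v+m\varepsilon). \tag{6}$$

In particular, the instance is feasible.

By (6), a round replaces the gap $G$ by at most $(1-1/C)G+m\varepsilon$. After $O(\log(mW/\varepsilon))$ rounds the gap is $O(m\varepsilon)$. Since $v$ is at most the gap, (6) gives $F(x)\le\min F+O(m\varepsilon)$.

There are finitely many decoded points, so letting $\varepsilon\to0$ shows that one of them is optimal. The finite values of $F$ at decoded points lie in $\frac1q\mathbb Z$ for a fixed $q$. Thus $\varepsilon=1/(Cm)$, with $C$ a sufficiently large integer, gives an exact minimizer.

The scaled capacities are then integers of size $O(m^2W)$. The entries of $y$ have a common denominator $O(m)$ and change by $O(B)$ per round. This gives the bounds on the numbers. □

## 4 Scalar Variables and Skew Rectangles

In this section $d=1$. Call $\varphi$ *two-variable* if each of its cells is described by inequalities involving at most two variables each. The arity of $\varphi$ is unrestricted. For the support function of a polytope, restricted to a rectangle with the origin in its interior, this condition says that the polytope is polybasic.

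A *generalized flow problem* here means a linear program $\max\{\langle b,\xi\rangle\mid A\xi=0,\ 0\le\xi\le u\}$ with at most two nonzero entries in each column of $A$. Solving it means finding primal and dual optima or detecting unboundedness. A strongly polynomial algorithm is given in [4].

**Theorem 7.** *Let $\Phi$ be a finite set of polyhedral functions of scalar variables.*

(a) *If some member is not two-variable, then $\Phi$ is LP-hard.*

(b) *If all members are two-variable, then for $0<\varepsilon<1$ one can detect infeasibility or find $x$ with $F(x)\le\min F+\varepsilon$ by solving $O(\log(mW/\varepsilon))$ generalized flow problems. Each has $O(m)$ columns and requires $O(m)$ further arithmetic operations.*

(c) *If $\Phi$ has bounded fractionality, then it is solvable by maximum flows.*

*Proof.* (a) Suppose that there is no adder. Apply Lemma 4 to a cell $T$ and to its facets. For each facet, one of the resulting equations fails on $T$ and supplies the facet inequality. Hence every member of $\Phi$ is two-variable. Theorem 3 now gives (a).

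(b) Describe each cell by finitely many inequalities $g\le0$ in at most two variables, and use all these $g$ as tests. We claim that

$$\psi(x)\le C\sum_{g:\,g(x)>0}\operatorname{cap}(g)\,g(x). \tag{7}$$

Outside the domain, a test of infinite capacity is positive. For $x$ in the domain, let $x^j$ be the nearest point of the cell $T_j$ in Lemma 5. Then $\psi(x^0)=0$, $x^h=x$, and

$$\psi(x^{j+1})-\psi(x^j)\le C\tau_{j+1}\|x^{j+1}-x^j\|\le2C\tau_{j+1}\operatorname{dist}(x,T_j).$$

The tests describing $T_j$ have capacity at least $\tau_{j+1}/C$. Hoffman's bound and summation over $j$ give (7).

Maximizing $v$ subject to (5) and the capacities is a generalized flow problem. If it is unbounded, the instance is infeasible by (4). Otherwise its dual solution is a point $x$ at which the sums in (7), added over all terms, equal $v$. Hence $F(x)-\ell(y)\le Cv$. Starting from Step 1 of Flow_Algorithm, each augmentation therefore reduces the gap by a factor $1-1/C$, and $F(x)-\min F$ is at most $C$ times the gap. This proves (b).

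(c) By Theorem 3 there is no adder, so all members are two-variable. The set $E$ of numbers $a$ for which $\{a\}$ is definable is bounded and lies in $\frac1q\mathbb Z$. Write $E=\{e_0<\dots<e_h\}$. Lemma 1 gives two facts.

- The vertices of every definable polytope have coordinates in $E$.
- If $(a,b)$ lies on a one-dimensional face of a definable polytope in $\mathbb R^2$, and that face is parallel to neither axis, then $a\in E$ if and only if $b\in E$.

Take the literals

$$\lambda_j^+(x)=\frac{x-e_{j-1}}{e_j-e_{j-1}},\qquad\lambda_j^-=1-\lambda_j^+\qquad(1\le j\le h).$$

For a labelling $\sigma$ put

$$a=\max\big(\{e_0\}\cup\{e_j\mid\sigma(\lambda_j^+)=1\}\big),\qquad b=\min\big(\{e_h\}\cup\{e_{j-1}\mid\sigma(\lambda_j^-)=1\}\big),$$

and let $\rho(\sigma)=(a+b)/2$. Averaging a lower and an upper solution is the device of Hochbaum, Megiddo, Naor, and Tamir [9]. We do not need $a\le b$.

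Suppose that the labellings respect a cell $T$. The projection of $T$ onto its $k$th coordinate is an interval $[p_k,q_k]$ with ends in $E$. The valid inequalities of the forms $1\le\lambda$ and $\lambda\le0$ give $a_k,b_k\in[p_k,q_k]$.

Next let $x_l\ge\gamma x_k+\delta$ be valid on $T$, with $k\ne l$ and $\gamma>0$. We claim that $a_l\ge\gamma a_k+\delta$. We may assume $p_l<\gamma a_k+\delta$. Let $g$ be the convex function whose graph is the lower boundary of the projection of $T$ onto $(x_k,x_l)$. It takes the value $p_l$ at a point to the left of $a_k$, and $g(a_k)>p_l$. Hence its left slope at $a_k$ is positive, and $a_k=e_j$ for some $j\ge1$ with $\sigma_k(\lambda_j^+)=1$.

By the two facts above, $g$ maps $[e_{j-1},e_j]$ affinely onto some $[e_{j'-1},e_{j'}]$. The corresponding supporting line gives the valid inequality $\lambda_j^+(x_k)\le\lambda_{j'}^+(x_l)$. Thus $a_l\ge e_{j'}=g(a_k)\ge\gamma a_k+\delta$, as claimed.

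Reflecting a coordinate interchanges the roles of $a$ and $b$. Consider any valid inequality $s_kx_k+s_lx_l\le c$ with nonzero coefficients. For $i=k,l$, put $(u_i,u_i')=(a_i,b_i)$ if $s_i>0$ and $(u_i,u_i')=(b_i,a_i)$ otherwise. The claim, applied in both directions, gives

$$s_ku_k+s_lu_l'\le c,\qquad s_ku_k'+s_lu_l\le c.$$

Averaging shows that the decoded point satisfies the inequality. It therefore lies in $T$, and Theorem 6 applies. □

**Example.** Take finitely many rational $\boldsymbol\alpha$-bisubmodular functions and their convex extensions over rectangles [7, Theorem 7]. Translate the different intervals $[-\boldsymbol\alpha^-(v),\boldsymbol\alpha^+(v)]$ so that they are disjoint. Each variable of a feasible instance then has one interval, and $F$ is affine on the simplices of the division in [7]. Hence the fractionality is bounded and (c) applies. □

## 5 A Dichotomy for the Basic LP Relaxation

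We now take $\Phi=\bar\Gamma$. In Sections 5.1 and 5.2 we assume that there is no adder and construct decoders. The main theorems follow in Section 5.3.

### 5.1 Links and visible partitions

Identify a label with its point mass. The corners of $\bar f$ are the tuples in $\operatorname{dom}f$, so every cell $T$ is the convex hull of a set of tuples. Let $S_k$ be the set of labels occurring in position $k$ of these tuples. For $k\ne l$, their pairs $(z_k,z_l)$ form a bipartite graph $G_{kl}(T)$ on $S_k$ and $S_l$.

If $y(a)+y'(b)$ is constant on the edges $ab$, then $y$ and $y'$ are constant on each component. Consequently, within $\Delta(S_k)\times\Delta(S_l)$, the equations valid on the projection of $T$ are generated by

$$\mu_k(A)=\mu_l(B)\qquad((A,B)\text{ a component of }G_{kl}(T)). \tag{8}$$

If there are $c$ components, this projection has dimension $|S_k|+|S_l|-1-c$.

Consider partitions of two nonempty sets $S,S'\subseteq D$, with a bijection between their classes. We call this a *link* if the polytope of all $(\mu,\nu)\in\Delta(S)\times\Delta(S')$ giving equal masses to corresponding classes is definable. A partition of $S$ is *visible* if it is the partition into singletons, or if the identity on its classes is a link.

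The partition with one class is called *trivial*. It is visible, since $\Delta(S)$ is a face of $\Delta(D)$. A *transversal* of a partition contains one element of each class. A bijection between subsets of $D$ is an *isomorphism* if it and its inverse preserve the visible partitions of every subset.

**Lemma 8.**

(a) *The components of $G_{kl}(T)$ form a link.*

(b) *The restriction of a visible partition to a nonempty subset is visible.*

(c) *Let $R$ be a transversal of a visible partition $\theta$. Every visible partition of $R$ lifts to a visible coarsening of $\theta$.*

(d) *The partitions in a link are visible, and the induced bijection between any two of their transversals is an isomorphism.*

(e) *No three-element set has all three of its two-class partitions visible.*

*Proof.* We use Lemma 1 throughout. For (a), let $P$ be the projection of $T$ onto $(\mu_k,\mu_l)$. The composition $P\circ P^{-1}\circ\dots\circ P$ with $2|D|+1$ factors satisfies (8). It also contains every pair of labels on opposite sides of the same component. The convex hull of these pairs is the entire polytope given by (8).

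For (b), restrict both distributions to the subset. For (c), pass from $S$ to $R$ through the link of $\theta$, apply the given link on $R$, and return to $S$. For (d), composing a link with its inverse shows visibility. Its restriction to corresponding subsets of the transversals is a definable bijection of simplices, along which any link can be carried. The cases involving partitions into singletons are immediate.

If (e) failed on $\{a,b,c\}$, we could link one distribution to three others $X,Y,Z$ through the three partitions. This defines $X(a)+Y(b)+Z(c)=1$ on $\Delta(\{a,b,c\})^3$, which is an adder. □

Let $\mathcal A$ be a family of nonempty proper subsets of $S$, closed under complementation. Its *atoms* are the classes of elements separated by no member. It has a *forbidden triple* if there are distinct $a,b,c$ and three members meeting $\{a,b,c\}$ in $\{a\}$, $\{b\}$, and $\{c\}$, respectively. The next lemma is a version for cuts of Menger's description [19] of metrics in which every triple is collinear.

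**Lemma 9.** *A nonempty such family without a forbidden triple is of one of two kinds.*

- Chain: *its atoms can be ordered so that its members are the proper nonempty initial segments and their complements.*
- Square: *it consists of two sets and their complements, and has four atoms.*

*Proof.* Suppose that $A,B\in\mathcal A$ divide $S$ into four nonempty parts. Choose a representative of each part, and arrange the representatives in the natural four-cycle. No member $N$ can separate a representative from both its neighbors, since this would give a forbidden triple. Hence $N$ contains none, all, or two adjacent ones of the representatives.

This number is always even, so replacing one representative cannot change its membership in $N$. Thus $N$ is $A$, $B$, or one of their complements.

Otherwise, choose an inclusion-minimal $A_0\in\mathcal A$ and $a\in A_0$. Every member $B$ containing $a$ contains $A_0$. Indeed, if it did not, minimality would give $B\not\subseteq A_0$ and $S\setminus B\not\subseteq A_0$, and there would be four nonempty parts. If two members $B,B'$ containing $a$ were incomparable, their union would be $S$. Then $A_0$, $S\setminus B$, and $S\setminus B'$ would be disjoint members, giving a forbidden triple. So the members containing $a$ form a chain. □

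A *cut* of $S$ is a class of a visible two-class partition. For $|S|\ge2$ we define a partition $\beta_S$ as follows. If $S$ has cuts, they form a chain or a square by Lemmas 8(b), 8(e), and 9, and $\beta_S$ is their partition into atoms. Otherwise we call $S$ *prime* and let $\beta_S$ be a maximally coarse nontrivial visible partition. It has at least three classes, and the next lemma shows that it is unique.

**Lemma 10.** *Let $\theta$ be a nontrivial visible partition of $S$.*

(a) *If $S$ is prime, then $\theta$ refines $\beta_S$.*

(b) *If $S$ has cuts, let $\theta^*$ be the partition into atoms of those cuts that are unions of $\theta$-classes. Each class of $\theta^*$ is a class of $\theta$ or of $\beta_S$. In particular, for a square, $\theta$ either consists of a cut and its complement or refines $\beta_S$.*

*Proof.* (a) Suppose that $a,b$ lie in one $\theta$-class but in different $\beta_S$-classes. Restrict $\theta$ to a transversal of $\beta_S$ containing them. Its lift is visible and strictly coarser than $\beta_S$, and hence trivial. Thus every $c$ in any third $\beta_S$-class is $\theta$-equivalent to $a$ and $b$. Repeating the argument with $(a,c)$ and $(b,c)$ shows that $\theta$ is trivial, a contradiction.

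(b) Let a class $N$ of $\theta^*$ contain at least two $\theta$-classes. If a cut splits $N$, it separates some $a,b\in N$ lying in different $\theta$-classes. Restrict this cut to a transversal of $\theta$ containing $a,b$, and lift it. We obtain a cut that is a union of $\theta$-classes and splits $N$, which is impossible. Hence $N$ is a class of $\beta_S$. □

### 5.2 A decoder

A *game* on $S$ is a monotone map $\sigma:2^S\to\{0,1\}$ with $\sigma(\emptyset)=0$ and $\sigma(S)=1$. A label $a$ is a *dummy* if $\sigma(A)=\sigma(A\setminus\{a\})$ for all $A$. We define $\rho_S(\sigma)\in\Delta(S)$ by induction on $|S|$, the case $|S|=1$ being clear.

A *pivot* is a pair $(K,U)$, where $K$ is a class of $\beta_S$, $U$ is a union of other classes, $\sigma(U)=0$, and $\sigma(U\cup K)=1$. It gives a game $\sigma^U(A)=\sigma(U\cup A)$ on $K$. We put

$$\rho_S(\sigma)=\mathbb E\,\rho_K(\sigma^U),$$

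where the pivot is chosen at random as follows.

**Prime.** Order the classes uniformly at random. Let $K$ be the class at which the value of the initial segment becomes $1$, and let $U$ be the union of its predecessors. This is the rule behind the Shapley–Shubik index [23].

**Chain.** Use the same rule with only the chain order and its reverse, each with probability $1/2$. A cut $A$ then receives the mass

$$t(A)=\tfrac12\big(\sigma(A)+1-\sigma(S\setminus A)\big). \tag{9}$$

**Square.** Consider the distributions on the four atoms that give each cut the mass (9) and vanish on the atoms occurring in no pivot. They form a segment, possibly a single point. Choose $K$ according to its midpoint, and then choose a pivot $(K,U)$ uniformly.

We must check that this segment is nonempty. Suppose that the atom $A\cap B$ occurs in no pivot. Then $\sigma(A)=\sigma(A\setminus B)\le\sigma(S\setminus B)$, and likewise $\sigma(B)\le\sigma(S\setminus A)$. Hence $t(A)+t(B)\le1$.

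If all atoms without pivots lie on one diagonal, give its two atoms the least masses permitted by the marginals. These masses have the form $(t(A)+t(B)-1)_+$, and so vanish where required. Otherwise each atom without a pivot lies in a cut $A$ consisting of two such atoms. Then $t(A)=0$, and the marginals already force the required zeros. In either case the segment contains a half-integral point.

The construction uses only visible partitions and treats symmetric choices equally. Therefore it commutes with isomorphisms.

**Lemma 11.** *The maps $\rho_S$ have the following properties.*

(a) *A dummy receives mass zero.*

(b) *Let $\theta$ be visible, let $R$ be a transversal, and let $\pi:S\to R$ send each label to its representative. Then the image of $\rho_S(\sigma)$ under $\pi$ is $\rho_R(\sigma\circ\pi^{-1})$.*

(c) *Suppose that the partition whose only nonsingleton class is $\{a,b\}$ is visible. Let the games $\sigma,\sigma'$ agree on sets not separating $a$ from $b$. Suppose that $\sigma\le\sigma'$ on sets containing $a$ but not $b$, and $\sigma\ge\sigma'$ on sets containing $b$ but not $a$. Then $\rho_S(\sigma)(a)\le\rho_S(\sigma')(a)$.*

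*Proof.* We use induction on $|S|$.

(a) A dummy $a$ remains a dummy in each $\sigma^U$ on a class containing it. If $\{a\}$ is itself a class, it occurs in no pivot.

(b) We may assume that $\theta$ is nontrivial. By Lemma 8(b) and (c), the visible partitions of $R$ correspond exactly to the visible coarsenings of $\theta$. We apply Lemma 10.

Suppose first that $S$ is prime, or that it is a square and $\theta$ refines $\beta_S$. Then $R$ is of the same kind, and $\beta_R$ is the restriction of $\beta_S$. The two random pivots have the same distribution, and induction applies inside the chosen class.

Suppose next that $S$ is a square and $\theta$ has two classes. Then $R$ is a chain of two elements, and both distributions are given by (9).

Finally, suppose that $S$ is a chain. Then $R$ is a chain whose atoms correspond to the classes of $\theta^*$. In either direction, the class $K$ chosen in $S$ lies in the class $N$ of $\theta^*$ chosen in $R$. If $N$ is a single $\theta$-class, both sides give its representative. Otherwise $N=K$, the preceding sets correspond, and induction applies.

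(c) If $a,b$ lie in one class of $\beta_S$, the two games have the same distribution of pivots, and induction applies inside that class. Otherwise $S$ is a chain and $\{a\},\{b\}$ are adjacent atoms. This follows from Lemma 10 if $|S|\ge3$, and is immediate if $|S|=2$.

Write the chain as $U,\{a\},\{b\},U'$, where $U$ and $U'$ are unions of atoms. Then

$$2\rho_S(\sigma)(a)=\sigma(U\cup\{a\})-\sigma(U)+\sigma(U'\cup\{a,b\})-\sigma(U'\cup\{b\}).$$

This does not decrease when $\sigma$ is replaced by $\sigma'$. □

### 5.3 The main theorems

**Theorem 12.** *Let $\Gamma$ be a finite valued constraint language on a finite domain. For its basic LP relaxation with arbitrary unary costs, exactly one of the following holds.*

(i) *$\bar\Gamma$ has bounded fractionality and is solvable by maximum flows.*

(ii) *$\bar\Gamma$ has an adder. It is then LP-hard, its fractionality is unbounded, and its decision problem is P-complete even for bounded weights.*

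*Proof.* By Theorem 3, it suffices to prove (i) when there is no adder.

Given an instance, start with the list $S_i=D$ for each variable. Delete a label whenever, in some position where the variable occurs, it appears in no finite-cost tuple consistent with the current lists. This is the usual arc consistency procedure and takes $O(m)$ time. It never deletes a label of positive mass in a feasible point. If a list becomes empty, the instance is infeasible.

Otherwise restrict every function to the lists of its variables. Only finitely many restrictions are possible, and their cells are cells of the original convex closures. Every label of a list now occurs in the domain of each incident term, in the appropriate position.

Take the literals $\mu\mapsto\mu(A)$ for $A\subseteq D$. A labelling that respects a cell induces a game on each list, by the valid inequalities $\mu(\emptyset)\le0$, $1\le\mu(S_i)$, and $\mu(A)\le\mu(A')$ for $A\subseteq A'$. Give variable $i$ the decoder $\rho_{S_i}$, extended arbitrarily to other labellings. By Theorem 6, it remains to show that every term is decodable.

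Let a term have lists $S_1,\dots,S_r$, and let $T$ be one of its cells. It is a face of a cell $Q$ with the same affine hull as the domain. In particular, all labels of the lists occur in $Q$. By Lemma 4, within the product of the affine hulls of the simplices $\Delta(S_k)$, the hull of $Q$ is given by the equations (8) for $Q$.

Consider a facet $P$ of $Q$. If a label $a\in S_k$ does not occur in position $k$ of $P$, the facet inequality is $\mu_k(a)\ge0$. Otherwise, by Lemma 4, some equation (8) for $P$ fails on $Q$. The dimension of a projection drops by at most one on passing to a facet. Hence $G_{kl}(P)$ is obtained, at the level of components, by splitting exactly one component of $G_{kl}(Q)$ into two, say $(A,B)$ and $(A',B')$. The two sides of the facet hyperplane are $\mu_k(A)\le\mu_l(B)$ and $\mu_k(A')\le\mu_l(B')$.

Thus, within $\prod_k\Delta(S_k)$, the cell $T$ is described by three kinds of constraints valid on it. Suppose that $\sigma_1,\dots,\sigma_r$ respect $T$. We check each kind at the decoded point.

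(I) *An equation $\mu_k(a)=0$.* The masses of $A$ and $A\setminus\{a\}$ agree on $T$ for every $A$. Hence $a$ is a dummy of $\sigma_k$, and Lemma 11(a) applies.

(II) *The equations of the link $G_{kl}(Q)$.* The games $\sigma_k$ and $\sigma_l$ agree on corresponding unions of classes. By Lemmas 8(d) and 11(b), corresponding classes receive equal masses.

(III) *An inequality $\mu_k(A)\le\mu_l(B)$ arising from a facet $P$ as above.* Pass to transversals of the link $G_{kl}(P)$ by Lemma 11(b), and identify them by Lemma 8(d). Let $a$ represent $(A,B)$ and let $b$ represent $(A',B')$. The partition merging only $a,b$ is visible, being a restriction of the partition given by $G_{kl}(Q)$.

On $T$, corresponding unions of classes have equal masses if they do not separate $a,b$. The mass in position $k$ is at most that in position $l$ if they contain only $a$ of the two, and at least that mass if they contain only $b$. The games respect these comparisons, so Lemma 11(c) gives the required inequality.

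The decoded point therefore lies in $T$. □

For finite-valued languages the criterion is explicit. A *wall* of $\bar f$ is a common facet of two of its maximal regions of linearity.

**Theorem 13.** *Let $\Gamma$ be finite-valued, and allow arbitrary unary costs. Case* (i) *of Theorem 12 holds if and only if*

(a) *every wall of every $\bar f$, $f\in\Gamma$, spans a hyperplane $\mu_k(A)=\mu_l(B)$ with $k\ne l$, and*

(b) *the family $\mathcal A$ of all sets occurring in these equations and their complements is empty, a chain, or a square.*

*In this case every instance has a half-integral minimizer, and for weights written in unary one can be found in randomized NC.*

*Proof.* Suppose that there is no adder. A wall meets the relative interior of $\Delta(D)^r$, so every label occurs in each of its positions. Its affine hull has codimension one, so Lemma 4 and (8) give (a), with $G_{kl}$ having exactly two components. The sets in $\mathcal A$ are then cuts of $D$. Lemmas 8 and 9 give (b).

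Conversely, assume (a) and (b). Every cell is described within $\Delta(D)^r$ by equations $\mu_k(a)=0$ and inequalities $\mu_k(A)\le\mu_l(B)$ with $A,B\in\mathcal A$.

Given a game on $D$, apply the chain or square construction of Section 5.2 to the atoms of $\mathcal A$, choosing a half-integral point in the square case. If $\mathcal A$ is empty, give its single atom mass one. An atom of positive mass occurs in a pivot, so it contains a label that is not a dummy. Place the mass of the atom on one such label. This defines a half-integral decoder satisfying (9) for all $A\in\mathcal A$.

Suppose that the labellings respect a cell. Its equations $\mu_k(a)=0$ hold at the decoded point because dummies receive no mass. A valid inequality $\mu_k(A)\le\mu_l(B)$ gives both $\sigma_k(A)\le\sigma_l(B)$ and $\sigma_l(D\setminus B)\le\sigma_k(D\setminus A)$. By (9), it also holds at the decoded point. Theorem 6 now gives case (i) and half-integrality.

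No preprocessing is needed here. For weights written in unary, Flow_Algorithm has logarithmically many rounds and polynomially bounded capacities. Such maximum flows can be constructed in randomized NC [14]. A minimum cut is then found by reachability, and the remaining work is local. □

**Example.** The convex closure of the Potts cost is $\frac12\|\mu-\nu\|_1$, with walls $\mu(a)=\nu(a)$. On three or more labels these give a forbidden triple, in agreement with [21]. For functions submodular on a totally ordered domain, $\mathcal A$ is empty or a chain. It remains so if the order may be reversed separately in each argument.

Half-integrality can fail when hard constraints are permitted. For the constraint $y=x+1$ on $\mathbb Z_3$, each connected component of an instance is determined by one distribution, which is either free or forced to be uniform. This language belongs to case (i) and requires the denominator three. □

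## 6 Concluding Remarks

We have classified the basic LP relaxations of conservative VCSPs. A single configuration, the adder, is responsible for both unbounded fractionality and LP-hardness, and in its absence logarithmically many maximum flows suffice. For scalar variables, generalized flows enter as well. Skew bisubmodular extensions have unequal slopes, but their bounded fractionality allows ordinary flows to be used.

LP-hardness is a reduction and not an unconditional lower bound on running time. Also, our hardness proof uses arbitrary linear terms to select faces, so it does not classify problems with restricted unary costs. In particular, we have not decided whether every tractable finite-valued language is solvable by logarithmically many maximum flows. For vector variables ranging over arbitrary polytopes, Theorem 3 and Lemma 4 remain valid, but we have no algorithm for the case without adders.
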